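# THE COST OF NONCONVEXITY IN NETWORK MARKETS WITH FIXED ROUTES AND ADDITIVE END-TO-END QUALITY OF SERVICE

Claude

*Autonomous unpublished manuscript*

We study resource allocation in connection-oriented networks when the set of reservations that meets a connection's Quality of Service (QoS) requirements is not convex. Users are price takers with nonnegative concave utilities, and routes are fixed. Each QoS measure is a sum of link terms that are nonincreasing in the resources reserved but need not be convex. Thomas, Teneketzis, and MacKie-Mason proposed replacing each QoS set by a convex subset, and asked how to choose it and how much welfare is lost. We identify a subset with the best worst-case guarantee, and show that the loss can be a factor equal to the number of resources on a route.

We then describe a market whose loss depends neither on route length nor on network size, and which meets all QoS and capacity constraints exactly. For unicast connections with one QoS measure and one resource per link, it attains in the limit at least the fraction $1/(3+2\sqrt2)$ of the maximum welfare. With $K$ resources per link, $q$ measures, and multicast trees with $N$ receivers, the loss factor is $O(K(1+\log q+\sqrt{\log N}))$. These factors bound the gap between the admissible region and the convex relaxation that the market uses. As bounds on that gap, $3+2\sqrt2$ is exact, $\sqrt{\log N}$ has the exact order, and $\log q$ is exact up to a factor $O((\log\log q)^2)$.

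*Subject classifications:* Networks: pricing, quality of service, multicast. Programming: nonconvex, rounding. Economics: markets with nonconvex technologies.

## 1. INTRODUCTION

A network that promises an end-to-end bound on delay or loss must decide how to divide that bound among the links of a route. A good division spends little at congested links and compensates elsewhere. It therefore depends on the demands of all users, and these are private information.

Thomas, Teneketzis, and MacKie-Mason (2002) solved this problem with a market. Service providers buy bandwidth and buffers, combine them into connections, and sell the connections to users. The equilibrium maximizes welfare, provided that the reservations meeting each QoS requirement form a strictly convex set. The authors note that this assumption can fail. It fails, for example, when a link offers only a few service classes. They suggest using a maximum convex subset instead, and leave open how to find that subset and how inefficient the result is (their §5, item 4). Behind these questions lies a more basic one: can a market be efficient in a large network without convexity?

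Three lines of earlier work bear on this question.

The first treats general nonconvex economies. The Shapley–Folkman theorem gives approximate equilibria and bounds on the duality gap (Starr 1969, Aubin and Ekeland 1976), with errors that grow with the number of goods. Milgrom and Watt (2022) restore feasibility by markups and unsold supply, and Harks (2019) relates exact price support to convexification. Randomized rounding (Raghavan and Thompson 1987, Harris and Srinivasan 2019) applies to arbitrary sets and overloads resources by a factor of order $\log d/\log\log d$ when a connection uses $d$ of them. None of these general bounds is independent of route length.

The second line divides the QoS budget of a single path or multicast tree at minimum cost (Lorenz et al. 2006). That is the problem of one service provider at given prices. It does not address competition for capacity.

The third line is the closest to ours. If upgrading any one link of a route is enough to meet its requirement, our problem becomes scheduling on unrelated machines (Lenstra et al. 1990), and our relaxation becomes preemptive scheduling. The gap between the two is exactly 4 (Lin and Vitter 1992, Correa et al. 2012). Fotakis et al. (2019) obtain constant factors for jobs that combine the speeds of several machines, under a monotone-work assumption. In our problem a connection may need any number of links, each with its own nonconvex trade-off, and a multicast connection has many overlapping requirements.

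Our approach is to look for a convex subset of the network's admissible region rather than of the individual QoS sets. For additive QoS on fixed routes, this region is close to convex even when the individual sets are far from it.

Under these assumptions, the contributions of this paper are:

1. An exact worst-case analysis of the convex-subset proposal.
2. A market whose efficiency is bounded independently of route length, network size, and the number of users.
3. Lower bounds on the gap of the relaxation behind that market. For one resource per link and one QoS measure, the worst-case gap is exactly $3+2\sqrt2$ for unicast and $\Theta(\sqrt{\log N})$ for multicast to $N$ receivers.

In §2 we state the problem. In §3 we analyze convex subsets. In §4 we describe (§4.1) and analyze (§4.2) the market. In §5 we discuss the scope of the results. The longer proofs are in the appendices.

## 2. PROBLEM FORMULATION

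The network has a finite set of links. Each link $l$ has $K$ resources, with capacities $R_{l,k}>0$. There are finitely many connection types $j$, each belonging to one user. We write $x_j\in[0,B]$ for the amount of type $j$ that is admitted, and $x^i$ for the amounts belonging to user $i$.

Type $j$ has a fixed route $V^j$, which is a tree directed from an origin to at most $N$ receivers. The case $N=1$ is unicast. We write $P(v)$ for the path to receiver $v$. A *recipe* $r=(r_l)_{l\in V^j}$, with $r_l\in\mathbb R_+^K$, lists the resources reserved per connection. It is zero off the route. The recipes that meet the requirements of type $j$ form the set $\mathbf F^j$.

ASSUMPTION (A1). *Each utility function $u_i$ is continuous, concave, and nonnegative.*

ASSUMPTION (A2). *There are $q$ QoS measures, and each $\mathbf F^j$ is a nonempty set of the form*

$$\mathbf F^j=\Big\{r\ge0:\ \sum_{l\in P(v)}\phi^j_{m,l}(r_l)\le D^j_{m,v}\ \text{ for all measures } m \text{ and receivers } v\Big\}.\tag{1}$$

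*The functions $\phi^j_{m,l}:\mathbb R^K_+\to\mathbb R$ are nonincreasing, lower semicontinuous, and constant in each coordinate beyond some bound $\bar r$.*

Delay bounds have this form. So do loss guarantees obtained by adding link loss probabilities, and minimum-bandwidth requirements. Step functions, which describe service classes, are allowed. Each $\mathbf F^j$ is closed, and increasing a recipe keeps it in $\mathbf F^j$.

The welfare problem is

$$\max_{x,r}\ U(x)\triangleq\sum_i u_i(x^i)\qquad\textbf{(MAX 1)}$$

subject to

$$0\le x_j\le B,\qquad r^j\in\mathbf F^j,\qquad \sum_j x_jr^j\le R.$$

Recipes may be truncated at $\bar r$, so the maximum exists by compactness. We denote it by $W$. The *admissible region* $\mathbf X$ is the set of all $x\ge0$ for which some recipes $r^j\in\mathbf F^j$ satisfy $\sum_jx_jr^j\le R$.

Our examples use two conventions. First, any links can be arranged into a prescribed path or tree by inserting connecting links on which nothing is reserved and $\phi=0$. We do not count such links.

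Second, for $K=1$, a link has *threshold* $\sigma$ and *weight* $\omega$ for a type if its term equals $\omega$ when less than $\sigma$ is reserved, and $0$ otherwise. The type *buys* the link if it reserves at least $\sigma$. With a suitable bound $D$, requirement (1) then says that the links bought on the path must have total weight at least 1. In these examples, thresholds, weights, and capacities equal 1 unless stated otherwise.

## 3. THE BEST CONVEX SUBSET OF A QoS SET

Let $\mathbf F\subseteq\mathbb R^d_+$ be a QoS set, where $d$ is the number of resources on the route. Define

$$\alpha(\mathbf F)\triangleq\min\{\alpha\ge1:\ \alpha\operatorname{conv}\mathbf F\subseteq\mathbf F\}.$$

This is a multiplicative relative of Schneider's (1975) index of nonconvexity. The next theorem shows that $\alpha(\mathbf F)\operatorname{conv}\mathbf F$ is a convex subset with the best worst-case guarantee.

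THEOREM 3.1. *Assume (A1) and (A2).*

*(a) We have $\alpha(\mathbf F)\le d$. If each $\mathbf F^j$ is replaced by $\alpha(\mathbf F^j)\operatorname{conv}\mathbf F^j$, the maximum welfare is at least $W/\max_j\alpha(\mathbf F^j)$.*

*(b) For every $\mathbf F$ and every $\alpha'\in[1,\alpha(\mathbf F))$, there is an economy in which all types have the set $\mathbf F$, and replacing $\mathbf F$ by any one convex subset leaves welfare at most $W/\alpha'$.*

*(c) For every $d$ and $\epsilon>0$, there is a unicast network with $K=q=1$ and routes of $d$ links that has the following property. Every rule that selects a convex subset for each type without knowing the utilities, even a randomized rule that knows the whole network, obtains expected welfare at most $(1/d+\epsilon)W$ for some utilities with $W>0$.*

PROOF. (a) A point $y\in\operatorname{conv}\mathbf F$ lies in a polytope with vertices in $\mathbf F$. Move it in the direction $-\mathbf 1$ to the boundary of that polytope. By Carathéodory's theorem, $y$ dominates a convex combination of at most $d$ points of $\mathbf F$. One of them has coefficient at least $1/d$, so $dy\in\mathbf F$. The minimum defining $\alpha(\mathbf F)$ is attained because $\mathbf F$ is closed.

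Let $(x,r)$ solve (**MAX 1**), and let $\alpha=\max_j\alpha(\mathbf F^j)$. Then $(x/\alpha,\alpha r)$ is feasible after the replacement, and $U(x/\alpha)\ge W/\alpha$ by (A1).

(b) Choose $y\in\operatorname{conv}\mathbf F$ with $\alpha'y\notin\mathbf F$. Since $\mathbf F$ is closed, we may take all coordinates of $y$ positive. Write $y=\sum_j\theta_jr^j$ as a convex combination of points of $\mathbf F$. Take $R=y$, $B=1$, and one user with utility $x_j$ for each term. Then $W\ge1$.

Suppose that all recipes lie in a convex subset of $\mathbf F$, and that $X=\sum_jx_j>0$. Their $x$-weighted average lies in $\mathbf F$ and is at most $y/X$. Hence $y/X\in\mathbf F$, which forces $X<1/\alpha'$.

(c) Take $L$ links and one type for each set $T$ of $d$ links. The type must buy one link of $T$. A convex subset of its QoS set is disjoint from $(-\infty,1)^d$. By separation, there is a probability vector $w_T$ on $T$ with $w_T\cdot r\ge1$ throughout the subset.

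Choose a set $S$ of $d-1$ links uniformly at random. Give utility $x_T$ on $[0,1]$ to each type $T\supset S$, and zero to the others. Then $W=L-d+1$. After the replacement, welfare is at most

$$\sum_{T\supset S}x_T\,w_T\cdot r^T\le d-1+\sum_{l\notin S}w_{S\cup\{l\},\,l}.$$

The last sum has expectation $(L-d+1)/d$. Taking $L$ large completes the proof. □

The cheapest point of $\alpha\operatorname{conv}\mathbf F$ is $\alpha$ times the cheapest recipe in $\mathbf F$, so a provider need not construct the subset. The choice $\alpha=d$ is always safe. By part (c), however, no method of this kind has a guarantee that survives long routes.

## 4. A COMPETITIVE MARKET WITH NONCONVEX QoS SETS

From now on we measure each resource in units of its capacity, so that $R=\mathbf 1$.

A *mixed recipe* for type $j$ is a finitely supported probability distribution $\mu_j$ on $\mathbf F^j$. For $\beta>0$, let $\mathbf X_\beta$ be the set of $x\ge0$ for which some mixed recipes satisfy

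$$\sum_jx_j\,\mathrm E_{\mu_j}r\le\mathbf 1,\qquad x_j\,\mathrm E_{\mu_j}\|r\|_\infty\le\beta\quad\text{for all } j.\tag{2}$$

The second condition limits the largest share of a resource that a type occupies on average. It cannot be omitted. Without it, a type that must buy one of $d$ links could spread itself over all of them and appear to carry $d$ times its true maximum.

Both conditions are linear in the measures $x_j\mu_j$, so $\mathbf X_\beta$ is convex. Also $\mathbf X\subseteq\mathbf X_1$. We will find a factor $\gamma$ for which

$$\gamma^{-1}\mathbf X_1\subseteq\mathbf X\subseteq\mathbf X_1.\tag{3}$$

The market operates on the convex set $\gamma^{-1}\mathbf X_1$.

### 4.1. Description of the Market

The goods are the link resources and one *peak right* for each type. A connection of type $j$ with recipe $r$ consumes the bundle $a^j(r)$, which consists of $r$ and of $\|r\|_\infty$ units of its peak right. Let $\lambda\ge0$ be the vector of all prices.

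**Resource Providers.** They offer $1/\gamma$ units of every good. The remaining link capacity is held in reserve.

**Service Providers.** The provider of type $j$ chooses $r^j\in\mathbf F^j$, with entries at most $\bar r$, to minimize $\lambda\cdot a^j(r)$. It quotes the minimum as the service price $p_j$.

**Users.** Each user chooses $x^i$ to maximize utility minus payment at the quoted prices. Users see neither resource prices nor recipes.

**Auctioneer.** The auctioneer observes the excess demand

$$z=\sum_jx_ja^j(r^j)-\gamma^{-1}\mathbf 1.$$

It starts from $\lambda^1=0$ and runs $T$ rounds of the update

$$\lambda^{t+1}=\big(\lambda^t+z^t/\sqrt T\big)_+.\tag{4}$$

Let $\bar x$ and $\bar z$ be the averages over these rounds. The amounts admitted are

$$\hat x=\bar x\big/\big(1+\gamma\|\bar z_+\|_\infty\big).$$

**Reservation.** Each provider forms a mixed recipe from the recipes it used, with weights proportional to the amounts $x_j^t$. The network converts these into one recipe per type by the constructions of §4.2, drawing on the reserve. This stage needs no further information from the users.

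### 4.2. Analysis of the Market

**4.2.1. Preliminaries.** We use four known results.

(R1) *Let $A_1,\dots,A_n$ be finite sets of vectors with $\ell_1$ norm at most $\rho$, and let $\bar a_i\in\operatorname{conv}A_i$. There are $a_i\in A_i$ with $\|\sum_i(a_i-\bar a_i)\|_\infty\le2\rho$.*

This is a form of the theorems of Beck and Fiala (1981) and Bárány and Grinberg (1981). We recall the argument. Initially all coordinates are active. Move the convex coefficients, without enlarging their supports, to a vertex of the polytope on which the active coordinates of the sum are unchanged. With $k$ active coordinates, at most $2k$ coefficients are then fractional. If $k\ge1$, there is an active coordinate in which the vectors with fractional coefficients have total absolute value at most $2\rho$. Deactivate it and repeat. It can later change by at most $2\rho$.

(R2) *Draw uniformly random subsets of prescribed sizes, independently, from disjoint finite sets. If $f_1,\dots,f_n$ are nonnegative nonincreasing functions of disjoint groups of the membership indicators, then $\mathrm E\prod_if_i\le\prod_i\mathrm Ef_i$* (Joag-Dev and Proschan 1983).

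(R3) *Consider finitely many events determined by independent random variables. If each has probability at most $p$ and shares variables with at most $D$ others, and $ep(D+1)\le1$, then some outcome avoids all of them* (the local lemma of Erdős and Lovász 1975). Such an outcome can be found by resampling (Moser and Tardos 2010).

(R4) *There is an integer $k=O(\ln n)$ such that every game with $n\ge2$ players, $n$ actions each, and payoffs in $[0,1]$ has a mixed strategy profile in which all probabilities are multiples of $1/k$ and no player can gain more than $1/4$ by deviating* (Babichenko et al. 2014).

**4.2.2. Efficiency of the Market.** Define

$$\gamma_1(\beta)\triangleq\Big(\sqrt{(qN+1)K}+\sqrt\beta\Big)^2,\qquad \gamma_2\triangleq cK\big(1+\ln q+\sqrt{\ln N}\big),$$

where $c$ is a sufficiently large absolute constant. Our main result is the following.

THEOREM 4.1. *Assume (A1) and (A2).*

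*(a) For every $\beta>0$, $\mathbf X_\beta\subseteq\gamma_1(\beta)\mathbf X$. Moreover, $\mathbf X_1\subseteq\gamma_2\mathbf X$.*

*(b) Let $\gamma=\min\{\gamma_1(1),\gamma_2\}$. The market of §4.1 always returns a feasible solution of* (**MAX 1**). *For every $\epsilon>0$ and all sufficiently large $T$, its welfare is at least $W/\gamma-\epsilon$.*

For unicast with one QoS measure, $\gamma_1(1)=3+2\sqrt2$ if only bandwidth is allocated, and $\gamma_1(1)=9$ if bandwidth and buffers are allocated.

PROOF. There are three steps. In Step (i) we replace the mixed recipes by distributions on single links that meet every requirement with room to spare. In Step (ii) we round these distributions. In Step (iii) we analyze the prices.

(i) This step combines the filtering of Lin and Vitter (1992) with the knapsack-cover idea of Carr et al. (2000).

Let $x\in\mathbf X_\beta$, and ignore types with $x_j=0$. Fix $s>\beta$ and an integer $C\ge2$. Condition each $\mu_j$ on the event $x_j\|r\|_\infty\le s$. By Markov's inequality, this event has probability at least $1-\beta/s$. Define the random *size* of the pair $(j,l)$ by $t_{jl}=x_j\|r_l\|_\infty$. Then

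$$t_{jl}\le s,\qquad \sum_j\mathrm E\,t_{jl}\le\frac{Ks}{s-\beta}.$$

To give a pair the size $t$ means to reserve $t/x_j$ of every resource of link $l$ per connection. Write $\phi^j_{m,l}[t]$ for the resulting link term. By monotonicity, every realization of the sizes satisfies (1).

Choose a value $b_{jl}$ of $t_{jl}$ with

$$\Pr(t_{jl}>b_{jl})\le1/C\le\Pr(t_{jl}\ge b_{jl}).$$

Let $\nu_{jl}$ give mass $C\Pr(t_{jl}=t)$ to each $t>b_{jl}$, and its remaining mass to $b_{jl}$. It is at most $C$ times the law of $t_{jl}$. Therefore, on every link,

$$\sum_j\mathrm E_{\nu_{jl}}t\le\Lambda\triangleq\frac{CKs}{s-\beta}.\tag{5}$$

A *requirement* is a triple $w=(j,m,v)$ of a type, a measure, and a receiver. Its *deficit* is

$$\Delta_w=\sum_{l\in P(v)}\phi^j_{m,l}[b_{jl}]-D^j_{m,v}.$$

All sizes chosen below are at least $b_{jl}$, so we discard requirements with $\Delta_w\le0$. For the others, define the *credit* of a size $t\ge b_{jl}$ at a link $l\in P(v)$ by

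$$c_{wl}(t)=\min\Big\{1,\ \frac{\phi^j_{m,l}[b_{jl}]-\phi^j_{m,l}[t]}{\Delta_w}\Big\}.$$

Put $c_{wl}=0$ on other links. Credits are nondecreasing in $t$, and sizes satisfy $w$ exactly when their credits sum to at least 1.

Apply this criterion to the sizes $\max\{t_{jl},b_{jl}\}$, take expectations, and multiply by $C$. Since $c_{wl}(b_{jl})=0$, we obtain

$$\sum_l\mathrm E_{\nu_{jl}}c_{wl}(t)\ge C\quad\text{for every requirement } w.\tag{6}$$

(ii) The following propositions are proved in Appendices A and B.

PROPOSITION 4.1. *If $C=qN+1$, there are sizes that meet all requirements and sum to at most $\Lambda+s$ on each link.*

PROPOSITION 4.2. *Let $\beta=1$, $s=2$, and $C=\lceil c_0(1+\ln q+\sqrt{\ln N})\rceil$, where $c_0$ is a sufficiently large absolute constant. There are sizes that meet all requirements and sum to at most $11CK$ on each link.*

If the sizes sum to at most $\Gamma$ on each link, then $x/\Gamma\in\mathbf X$. In Proposition 4.1, the choice $s=\beta+\sqrt{\beta CK}$ gives $\Lambda+s=\gamma_1(\beta)$. Proposition 4.2 gives $\gamma_2$. This proves (a).

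(iii) By construction $\gamma\hat x\in\mathbf X_1$, so $\hat x\in\mathbf X$. The welfare bound follows from the usual averaging argument for dual subgradient methods (Nedić and Ozdaglar 2009).

Let $(x^*,r^*)$ solve (**MAX 1**), with recipes truncated at $\bar r$. The amounts $x^*/\gamma$ with recipes $r^*$ use at most $1/\gamma$ of each good. Since providers and users optimize,

$$U(x^t)-\lambda^t\cdot z^t\ge U(x^*/\gamma)\ge W/\gamma.$$

Let $G$ bound the Euclidean norm of all excess demands. For any $\lambda\ge0$, (4) gives

$$\|\lambda^{t+1}-\lambda\|^2\le\|\lambda^t-\lambda\|^2-\frac{2}{\sqrt T}(\lambda-\lambda^t)\cdot z^t+\frac{G^2}{T}.$$

Sum over $t$ and use the concavity of $U$ to get

$$U(\bar x)-\lambda\cdot\bar z\ge\frac W\gamma-\frac{\|\lambda\|^2+G^2}{2\sqrt T}.$$

With $\lambda=\sqrt T\,\bar z_+$, this becomes

$$U(\bar x)\ge\frac W\gamma+\frac{\sqrt T}{2}\|\bar z_+\|^2-\frac{G^2}{2\sqrt T}.$$

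Since $U$ is bounded, $\bar z_+\to0$ as $T\to\infty$. Finally, $U(\hat x)\ge U(\bar x)/(1+\gamma\|\bar z_+\|_\infty)$ by (A1). This proves (b). □

**4.2.3. Sharpness of the Bounds.** The next theorem shows how large the factor in (3) must be. Its three parts are proved in Appendices C, D, and E.

THEOREM 4.2. *There are networks satisfying (A2), with $K=1$, that have the following properties.*

*(a) For every $\beta>0$ and $0<\Gamma<(\sqrt2+\sqrt\beta)^2$, there is one with $q=N=1$ and $\mathbf X_\beta\not\subseteq\Gamma\mathbf X$.*

*(b) For every $n\ge2$, there is one with $n$ types, $q=1$, and $N\le2^{2n^2}$, in which $\mathbf 1\in\mathbf X_1$ but $\sum_jx_j\le2$ throughout $\mathbf X$.*

*(c) For every $n\ge2$, there is one with $n$ types, $N=1$, and $\ln q=O(n\ln^2n)$, in which $\mathbf 1\in\mathbf X_1$ but $\sum_jx_j\le4$ throughout $\mathbf X$.*

Thus, when $K=q=N=1$, the factor $\gamma_1(\beta)$ is exact for every $\beta$. When $K=q=1$, the smallest factor valid in (3) for all networks is $\Theta(\sqrt{\log N})$. Part (c) gives the lower bound $\Omega(\log q/(\log\log q)^2)$. The square root in the multicast bound is therefore due to the tree structure, and does not extend to unrelated requirements.

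## 5. CONCLUSIONS—REFLECTIONS

With fixed routes and additive QoS, a market does not need convexity to achieve an efficiency that is independent of the size of the network. Restricting each QoS set to a convex subset cannot achieve this, whereas a capacity reserve shared by all types can. We comment on four features of the analysis.

(1) *Each type uses one recipe.* This is the model of Thomas et al. (2002). If a type could be divided freely among recipes, its QoS set could simply be replaced by its convex hull. An individual connection cannot be so divided. Theorem 4.1(a) covers that case too: treating each connection as a type with $x_j=1$, it bounds the capacity needed to carry all of them.

(2) *The lower bounds concern the relaxation.* Theorem 4.2 does not exclude better mechanisms of another kind. It does limit what linear resource prices can certify. In parts (b) and (c), take utilities $x_j$ on $[0,1]$. At any resource prices, the value of the capacity plus the users' surplus is at least $n$, although $W\le4$.

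Some loss is also expected of every efficient algorithm. Given a graph, take a type for each vertex, a link for each edge, and one common link of capacity $k$. A type must buy the common link or all of its edges. A vertex cover of size $k$ makes $\mathbf 1$ admissible. Conversely, recipes that carry $\theta\mathbf 1$, with $\theta>1/2$, yield a vertex cover of size at most $k/\theta$. For the utility $\min_jx_j$, any constant guarantee above $1/2$ is therefore NP-hard under the Unique Games Conjecture (Khot and Regev 2008).

(3) *Users' information stays decentralized.* Users report only their demands. The reservation stage does require the providers to pool their mixed recipes. We assume that each provider can solve its own nonconvex cost minimization, and we do not treat strategic behavior.

(4) *The guarantees are worst-case bounds.* Unused reserve can be released by scaling up the admitted amounts when this raises welfare. We have not optimized the dependence on $K$, and a factor $(\log\log q)^2$ separates our bounds in $q$. We also leave open the complexity of computing $\alpha(\mathbf F)$ exactly.

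## APPENDIX A

**Proof of Proposition 4.1**

The argument extends that of Lenstra et al. (1990). Consider all families of distributions, one on the support of each $\nu_{jl}$, that give the left sides of (5) and (6) the same values as $\nu$ does. They form a nonempty polytope. Call these equations the link rows and the requirement rows, and take a vertex of the polytope.

A pair $(j,l)$ is *split* if its distribution has at least two points. Call it adjacent to the row of link $l$ and to the rows of type $j$.

Any $k$ split pairs are adjacent to at least $k$ rows. Otherwise, we could shift mass between two support points of each pair, by amounts not all zero, without changing any row. A small shift of this kind is feasible in both directions, which is impossible at a vertex.

By Hall's theorem, the split pairs can be matched to distinct adjacent rows. Give a pair its largest supported size if it is matched to a link row. Otherwise give it its smallest supported size.

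At most one pair per link is rounded up, so the total on each link is at most $\Lambda+s$. At most $qN$ pairs per type are rounded down, and each lowers the credit of a requirement by at most 1. Rounding up lowers no credit. By (6), every requirement keeps credit at least $C-qN=1$. □

## APPENDIX B

**Proof of Proposition 4.2**

Each link will distribute upgrades by lottery, and each type will also prepare a backup. A backup is used at a link only when the lottery has gone badly on the one path leading to that link. This has probability $e^{-\Omega(C)}$, so $C$ backups collide with probability $e^{-\Omega(C^2)}$. Steps 1 and 2 limit the dependencies so that (R3) applies.

Put $M=qN$. Sizes are at most 2, and $\Lambda=2CK$. We take $c_0$ large, and note that $C^2\ge c_0^2\ln(eM)$.

*Step 1: Small credits.* Call a credit *small* if it is at most $1/M$, and *large* otherwise. A requirement is *easy* if small credits contribute at least $C/2$ to (6). Otherwise it is *hard*, and large credits contribute at least $C/2$.

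Represent a size $t$ of the pair $(j,l)$ by a vector with entry $t/2$ for link $l$, and with its small credits as the entries for the requirements of type $j$. This vector has $\ell_1$ norm at most 2.

By (R1), we can choose a *base size* for every pair, in the support of $\nu_{jl}$, so that each link carries at most $\Lambda+8$ and each easy requirement receives credit at least $C/2-4\ge1$. Later steps only increase sizes.

*Step 2: Tickets and bundles.* Put $Q=2(M+1)$. Apply (R1) to $Q$ copies of every pair, now using the entry $t/2$ and the large credits. These vectors have norm at most $M+1$.

We obtain $Q$ sizes for each pair, which we call *tickets*. The tickets on a link have total size at most $Q(\Lambda+2)$. Each hard requirement receives large credits totaling at least $Q(C/2-1)$.

For each hard requirement, mark a minimal set of tickets that provides this total. It has at most $MQC$ members. Discard the unmarked tickets. A type now has at most $H=M^2QC$ tickets, and a pair has at most $Q$.

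As in Shmoys and Tardos (1993), sort the tickets of each link by decreasing size. Divide them into consecutive *bundles* of $CQ$, padding the last with blanks. The largest size in a bundle is at most the average size in the preceding one. Hence any selection of at most $C$ tickets per bundle has total size at most

$$C\Big(2+\frac{Q(\Lambda+2)}{CQ}\Big)=2C+\Lambda+2\tag{A.1}$$

on each link.

*Step 3: The lottery.* Independently in each bundle, choose $C$ winning tickets uniformly at random. Each ticket wins with probability $1/Q$.

Fix a hard requirement $w=(j,m,v)$. Let $Y_{wl}$ be the largest $w$-credit of a winning ticket of $(j,l)$, or 0 if there is none. Let $y_{wl}$ be $1/Q$ times the total $w$-credit of that pair's tickets.

By (R2), any $k\le Q$ tickets include a winner with probability at least

$$1-(1-1/Q)^k\ge(1-1/e)k/Q.$$

Integrating over credit levels gives $\mathrm EY_{wl}\ge(1-1/e)y_{wl}$. Since $e^{-a}\le1-(1-1/e)a$ on $[0,1]$,

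$$\mathrm E\,e^{-Y_{wl}}\le\exp\big(-(1-1/e)^2y_{wl}\big).\tag{A.2}$$

Write $l'\preceq l$ if $l'$ lies on the path of type $j$ from its origin through $l$. A link $l\in P(v)$ is *late* for $w$ if $\sum_{l'\preceq l}y_{wl'}\ge C/8$. The pair $(j,l)$ is *short* if

$$\sum_{l'\preceq l}Y_{wl'}<1\tag{A.3}$$

for some hard requirement $w$ of type $j$ for which $l$ is late.

Here we use the tree structure. Inequality (A.3) says that the winning tickets improve measure $m$ on the path through $l$ by less than $\Delta_w$. That improvement is the same for all receivers below $l$. For each measure, it is therefore enough to check the eligible requirement with the largest deficit. Thus being short is a union of at most $q$ events of the form (A.3).

Take $C$ pairs of distinct types, and one such event for each. The indicator of (A.3) is at most $\exp(1-\sum_{l'\preceq l}Y_{wl'})$. By (R2), (A.2), and $(1-1/e)^2/8>1/21$, all $C$ events occur with probability at most $(e^{1-C/21})^C$. Consequently,

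$$\Pr(\text{all } C \text{ pairs are short})\le\big(qe^{1-C/21}\big)^C.\tag{A.4}$$

*Step 4: Backups.* In a *trial* for type $j$, every pair $(j,l)$ independently draws at most one of its tickets, each with probability $1/Q$. The trial *serves* a hard requirement $w$ if the tickets drawn on links late for $w$ have total credit at least 1.

The sum of $y_{wl}$ over the late links is at least $C/2-1-C/8\ge C/4$. The same exponential bound shows that a trial fails to serve $w$ with probability at most $\exp(1-(1-1/e)C/4)\le1/2$.

Run $\ell=\lceil\log_2(2M)\rceil$ independent trials. With probability at least $1/2$, every hard requirement of the type is served by some trial. Condition on this event. The *backup* of a pair is the largest ticket that it drew, if any.

A given ticket is a backup with probability at most $2\ell/Q$. Backups are generated independently across types and independently of the lottery. A backup is *active* if its pair is short.

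Give each pair the largest of its base size, its winning tickets, and its active backup. Every hard requirement $w$ is then met. Indeed, if the lottery alone does not meet $w$, then (A.3) holds at every link late for $w$. All backups on those links are therefore active, and they dominate a trial that serves $w$.

*Step 5: Collisions.* Call a bundle *bad* if it contains at least $C$ active backups. These belong to distinct types, so (A.4) gives

$$\Pr(\text{bad})\le\binom{CQ}{C}\Big(\frac{2\ell}{Q}\Big)^C\big(qe^{1-C/21}\big)^C\le\big(2e^2\ell q\,e^{-C/21}\big)^C\le e^{-C^2/30}.$$

The last inequality holds for large $c_0$, because $\ln(2e^2\ell q)=O(1+\ln q+\sqrt{\ln N})$.

This event depends on the backups of at most $CQ$ types, and on the lotteries of the at most $CQH$ bundles containing their tickets. It therefore shares variables with at most $(CQH)^2\le256\,C^4M^8$ other such events. Since $C^2\ge c_0^2\ln(eM)$, (R3) applies when $c_0$ is large. Thus there is an outcome with no bad bundle.

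For this outcome, Step 1 and two applications of (A.1) bound the total size on each link by

$$\Lambda+8+2(2C+\Lambda+2)=6CK+4C+12\le11CK.\qquad\square$$

## APPENDIX C

**Proof of Theorem 4.2(a)**

We amplify loads repeatedly, as Correa et al. (2012) do for scheduling. The new element is a choice between one link and many links, which contributes a further factor of 2 at each step.

An *instance* is a network with $K=q=N=1$, together with mixed recipes that satisfy (2) for $x=\mathbf 1$. An *assignment* is a choice of recipes with load at most $\Gamma$ on every link at $x=\mathbf 1$. We must find an instance with no assignment.

Call $a\ge0$ *forcible* if there is an $\epsilon>0$ such that, for every $p$, some instance contains disjoint sets of $p$ links, called *panels*, with two properties:

- Each panel link has mean load at most $1-\epsilon$.
- Every assignment puts load at least $a$ on all links of some panel.

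Unused links show that 0 is forcible. It suffices to find a forcible $a>\Gamma$.

CLAIM. *If $a$ is forcible and $s>\max\{\Gamma-a,\beta\}$, then every positive $a'<2s/(s-\beta)$ is forcible.*

To prove the claim, choose $\theta\in(0,\beta/s)$ with $a'(1-\theta)/2<1$. Then choose integers $k$ and $n\ge2k$ such that

$$\theta s+\frac{a'}k\le\beta,\qquad 1-\epsilon'\triangleq\frac{n}{n-k}\cdot\frac{a'(1-\theta)}2<1.$$

Given $p'$, take an instance for $a$ whose panels have $p\ge p'n\theta s/\epsilon$ links.

Attach $p'$ groups of $n$ new types to each old panel $\Pi$. Each group has one new *common link*. For each $k$-element subset of the group, it also has $p'$ new *subset links*, used by the members of that subset. The route of a new type contains:

- The links of $\Pi$, with threshold $s$ and weight 1.
- Its common link, with threshold $a'/(n-k)$ and weight 1.
- Its subset links, with threshold $a'/k$ and equal weights that sum to 1.

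The type must therefore buy a link of $\Pi$, or its common link, or all of its subset links. Its mixed recipe buys a uniformly random link of $\Pi$ with probability $\theta$. It takes each of the other two options with probability $(1-\theta)/2$.

The expected peak is at most $\theta s+a'/k\le\beta$. Each link of $\Pi$ gains mean load $p'n\theta s/p\le\epsilon$. Each new link has mean load at most $1-\epsilon'$. We therefore have an instance. Its panels are the $p'$ links of each subset, and the $p'$ common links attached to each old panel.

In any assignment, the old types put load at least $a$ on all links of some old panel $\Pi$. Since $a+s>\Gamma$, no type attached to $\Pi$ buys a link of $\Pi$. If some group attached to $\Pi$ has $k$ members that buy all their subset links, the panel of that subset has load at least $a'$. Otherwise, every group attached to $\Pi$ has more than $n-k$ members on its common link. The panel of these common links then has load at least $a'$. This proves the claim.

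Suppose that the supremum $a^*$ of the forcible values is finite. If $\Gamma-a^*\le\beta$, the claim with $s\downarrow\beta$ gives arbitrarily large forcible values. Hence $s^*=\Gamma-a^*>\beta$, and the claim gives $a^*\ge2s^*/(s^*-\beta)$. But then

$$\Gamma\ge s^*+\frac{2s^*}{s^*-\beta}=2+\beta+(s^*-\beta)+\frac{2\beta}{s^*-\beta}\ge\big(\sqrt2+\sqrt\beta\big)^2,$$

a contradiction. □

## APPENDIX D

**Proof of Theorem 4.2(b)**

The types are $1,\dots,n$. There is one link for each sequence $(S_1,\dots,S_t)$ of sets of types, with $0\le t<2n$, in which every type occurs fewer than $n$ times. There are at most $2^{2n^2}$ links.

In the tree of type $j$, the parent of $(S_1,\dots,S_t)$ is $(S_1,\dots,S_{i-1})$, where $i$ is the last index with $j\in S_i$. If there is no such index, the link leaves the origin. The depth of a link is thus one more than the number of occurrences of $j$.

Place a receiver at the end of each link of depth $n$, and omit from the tree any link that leads to no receiver. The type must buy a link on the path to every receiver. Buying all links of one depth meets this requirement. Choosing the depth uniformly from $1,\dots,n$ shows that $\mathbf 1\in\mathbf X_1$.

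Now suppose that some recipes carry $x$ with $X=\sum_jx_j>2$. Start from the empty sequence. At the link $(S_1,\dots,S_t)$, let $S_{t+1}$ be the set of types that do not buy it. The capacity constraint gives

$$\sum_{j\in S_{t+1}}x_j\ge X-1>X/2.$$

As long as every type has occurred fewer than $n$ times, we have $tX/2\le(n-1)X$. Hence $t<2n$, and the current sequence is again a link.

Some type $j$ must therefore occur for the $n$th time. The $n$ links at which it was included form a path from its origin to one of its receivers. It buys none of them, a contradiction. □

## APPENDIX E

**Proof of Theorem 4.2(c)**

The links are the points $\sigma\in\{1,\dots,n\}^n$, and every route contains all of them. For type $j$, *layer* $a$ consists of the links with $\sigma_j=a$. A *clause* contains one link from each layer. Each QoS measure will require the type to buy a link in a specified clause. Buying an entire layer meets all such requirements, so choosing the layer uniformly shows that $\mathbf 1\in\mathbf X_1$.

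Let $k$ be as in (R4). There are at most $n^{kn}$ product distributions $\pi$ on the links whose marginal probabilities are multiples of $1/k$. Write $\pi^{j,a}$ for $\pi$ with coordinate $j$ fixed at $a$. For each $j$ and each such $\pi$, draw $2^nn^n$ independent clauses, sampling the link in layer $a$ from $\pi^{j,a}$ independently for each $a$.

Suppose that a set $A$ of links has $\pi^{j,a}(A)\le1/2$ for all $a$. A random clause avoids $A$ with probability at least $2^{-n}$. Thus $A$ meets all the sampled clauses with probability at most $e^{-n^n}$. There are only $2^{n^n}$ sets $A$, so we can fix the clauses so that no such set meets all of them. Each type then has $q\le n^{kn}2^nn^n$ measures, and $\ln q=O(n\ln^2n)$.

Let some recipes carry $x$, and let $A_j$ be the set of links bought by type $j$. Consider the game in which player $j$ chooses $\sigma_j$ and receives 1 if $\sigma\in A_j$, and 0 otherwise. Let $\pi$ be the profile given by (R4).

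Since $A_j$ meets all clauses of type $j$, some action gives player $j$ more than $1/2$ against $\pi$. Hence $\pi(A_j)\ge1/4$ for every $j$. Averaging the capacity constraints with respect to $\pi$ gives $\sum_jx_j/4\le1$. □

## REFERENCES

Aubin, J.-P., I. Ekeland. 1976. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.* **1** 225–245.

Babichenko, Y., S. Barman, R. Peretz. 2014. Simple approximate equilibria in large games. *Proc. 15th ACM Conf. Economics and Computation* 753–770.

Bárány, I., V. S. Grinberg. 1981. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.* **41** 1–9.

Beck, J., T. Fiala. 1981. "Integer-making" theorems. *Discrete Appl. Math.* **3** 1–8.

Carr, R. D., L. K. Fleischer, V. J. Leung, C. A. Phillips. 2000. Strengthening integrality gaps for capacitated network design and covering problems. *Proc. 11th ACM-SIAM Sympos. Discrete Algorithms* 106–115.

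Correa, J. R., M. Skutella, J. Verschae. 2012. The power of preemption on unrelated machines and applications to scheduling orders. *Math. Oper. Res.* **37** 379–398.

Erdős, P., L. Lovász. 1975. Problems and results on 3-chromatic hypergraphs and some related questions. *Infinite and Finite Sets*. North-Holland, Amsterdam, 609–627.

Fotakis, D., J. Matuschke, O. Papadigenopoulos. 2019. Malleable scheduling beyond identical machines. *Proc. APPROX/RANDOM 2019*.

Harks, T. 2019. Pricing in resource allocation games based on Lagrangean duality and convexification. arXiv:1907.01976.

Harris, D. G., A. Srinivasan. 2019. The Moser–Tardos framework with partial resampling. *J. ACM* **66**(5).

Joag-Dev, K., F. Proschan. 1983. Negative association of random variables with applications. *Ann. Statist.* **11** 286–295.

Khot, S., O. Regev. 2008. Vertex cover might be hard to approximate to within 2 − ε. *J. Comput. System Sci.* **74** 335–349.

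Lenstra, J. K., D. B. Shmoys, É. Tardos. 1990. Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming* **46** 259–271.

Lin, J.-H., J. S. Vitter. 1992. ε-approximations with minimum packing constraint violation. *Proc. 24th ACM Sympos. Theory of Computing* 771–782.

Lorenz, D. H., A. Orda, D. Raz, Y. Shavitt. 2006. Efficient QoS partition and routing of unicast and multicast. *IEEE/ACM Trans. Networking* **14** 1336–1347.

Milgrom, P., M. Watt. 2022. Linear pricing mechanisms for markets without convexity. *Proc. 23rd ACM Conf. Economics and Computation*.

Moser, R. A., G. Tardos. 2010. A constructive proof of the general Lovász local lemma. *J. ACM* **57**(2).

Nedić, A., A. Ozdaglar. 2009. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optim.* **19** 1757–1780.

Raghavan, P., C. D. Thompson. 1987. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica* **7** 365–374.

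Schneider, R. 1975. A measure of convexity for compact sets. *Pacific J. Math.* **58** 617–625.

Shmoys, D. B., É. Tardos. 1993. An approximation algorithm for the generalized assignment problem. *Math. Programming* **62** 461–474.

Starr, R. M. 1969. Quasi-equilibria in markets with non-convex preferences. *Econometrica* **37** 25–38.

Thomas, P., D. Teneketzis, J. K. MacKie-Mason. 2002. A market-based approach to optimal resource allocation in integrated-services connection-oriented networks. *Oper. Res.* **50** 603–616.
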